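# Factoring the Arrow of Time: Identifying Coupled Sources with Order-Contrastive Pre-training

Claude

*Autonomous unpublished manuscript*

## Abstract

Order-contrastive pre-training (OCP) asks a model which of two consecutive observations came first. We show that this task can separate nonlinearly mixed sources that are statistically dependent and interact densely. We assume that consecutive pairs have a positive continuous density, and consider encoders whose blocks can take every combination of values. On a compact observation space, the optimal logistic OCP score is a difference of potentials plus a sum of prime components, and these components are unique. Without compactness, we give an exact criterion for finitely many path-connected prime sources of finite rank. An additive head identifies them if and only if at most one has a linear direction, and a nondegenerate bilinear head does so if and only if none has. Time-symmetric interactions and nuisance dynamics are unrestricted. For bounded, well-conditioned sources of known total rank, under quantitative support and primality conditions, we also prove a finite-sample guarantee with a downstream error bound. For sources of fixed intrinsic dimension, the sample size is polynomial in the number of sources and linear in $1/\beta$, where $\beta$ is a lower bound on the pair density. The factor $1/\beta$ is necessary.

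## 1 Introduction

Longitudinal data often reflect several hidden processes that affect one another, such as organ systems in a patient or populations of neurons. A representation that separated these processes would make many downstream tasks learnable from few labels.

Agrawal et al. (2022) proposed learning representations by predicting temporal order. They proved that this selects the time-irreversible features when those features are already coordinates of the input. They also asked which distributions suit OCP and which suit permutation-contrastive learning (PCL; Hyvärinen and Morioka, 2017). PCL has a nonlinear identifiability theory, but that theory needs independent sources.

In this work, we give OCP a nonlinear theory that does not need independence. The optimal OCP score is the log-ratio of the probabilities of a transition and its reversal. Any interaction that treats the two time points symmetrically cancels from this ratio. An interaction energy, or a nonstationary marginal, contributes only a difference of potentials, which cancels around a cycle. What remains can have a simple structure even when the full dynamics have none. We show that this remainder determines the sources.

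Our first two results concern positive continuous pair densities and encoders that map onto a product of sets.

- **Unique factorization (Theorem 1).** On a compact space, every such density has one canonical decomposition into prime irreversible components, possibly a trivial one. Every encoder that fits the optimal score with an additive head groups these components. No generative model is assumed.
- **The exact obstruction (Theorem 2).** For finitely many path-connected prime sources of finite rank, we characterize identifiability. Sources with a linear direction play the role of Gaussian sources in Comon's (1994) theorem for linear ICA. With a nondegenerate bilinear head, the result also covers dense one-way interactions.

Our third result applies to an encoder trained with no product constraint.

- **Finite samples (Theorem 3).** For bounded finite-rank sources satisfying Assumptions 1–4, OCP followed by a test on unlabeled data recovers the number of sources, their features and their interaction matrix. The guarantee is statistical, and we do not bound running time.

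## 2 Order-pretraining with nonlinear encoders

Observations lie in a separable metric space $\mathcal X$ with a $\sigma$-finite reference measure of full support. A consecutive pair $(X^t,X^{t+1})$, with $t$ possibly random, has density $p(x,x')$. Until Section 3.3, we assume that **$p$ is positive and continuous**. The process need not be stationary or Markov.

OCP draws a fair sign $Y$ and presents the pair $Z$ in its true order if $Y=1$, and reversed otherwise. We use the logistic risk
$$R_{ord}(h)=\mathbb E\log\big(1+e^{-Yh(Z)}\big).$$
Its unique continuous minimizer is the *arrow*
$$a(x,x')=\log\frac{p(x,x')}{p(x',x)}.$$

**Encoders.** An encoder is a map $g=(g_i)$ from $\mathcal X$ **onto** a product $\prod_i\mathcal S_i$, where each $\mathcal S_i$ has at least two points. We call the $g_i$ its blocks. Surjectivity says that every combination of values is possible. It does not restrict their probabilities. The encoder need not be injective or differentiable.

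**Additive heads.** An *additive solution* is an encoder with at most countably many blocks such that, for all $x,x'$,
$$a(x,x')=\sum_i h_i\big(g_i(x),g_i(x')\big)+v(x')-v(x). \tag{1}$$
The $h_i$ are arbitrary antisymmetric functions, and the series converges pointwise. The potential $v$ is arbitrary, and we call it a *clock*.

If $h_i(s,\cdot)-h_i(\tilde s,\cdot)$ is constant, the clock can absorb the difference between $s$ and $\tilde s$. We always merge such values and discard blocks that become constant.

**Bilinear heads.** A *bilinear solution* has finitely many blocks, each $\mathcal S_i$ affinely spans some $\mathbb R^{r_i}$, and
$$a(x,x')=g(x)^\top Jg(x')+v(x')-v(x) \tag{2}$$
with $J$ skew-symmetric and invertible. The off-diagonal blocks of $J$ describe non-reciprocal interactions between sources. All of them may be nonzero.

**Prime blocks and groupings.** An additive block is *prime* if no bijection $\mathcal S_i\cong\mathcal S'\times\mathcal S''$ writes $h_i$ as a sum of heads on the two factors plus a clock term. A bilinear block is *prime* if $\mathcal S_i$ is not affinely isomorphic to a product. In both definitions, each factor must have at least two points.

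An encoder $\tilde g$ is a *grouping* of $g$ if there is a partition $(T_j)$ of the blocks of $g$ such that $\tilde g_j(x)$ and $(g_i(x))_{i\in T_j}$ determine each other. If both have the same finite number of blocks, they then agree up to a permutation and a relabeling of each block.

## 3 Guarantees for irreversible sources

Let $h_0$ denote the head in (1) or (2) without its clock term. The equation holds exactly when
$$p(x,x')=c(x,x')\exp\big(\tfrac12h_0(x,x')+v(x')\big)\quad\text{with } c \text{ symmetric}. \tag{3}$$
Both $c$ and $v$ may depend on the whole observation. They can couple all the sources to each other and to nuisance variables.

### 3.1 Examples

Let $X^t=f(S^t,N^t)$, where $f$ is an unknown homeomorphism and $N$ is a reversible Markov chain independent of $S$. Assume that all densities are positive and continuous. Then $N$ contributes only to $c$ and $v$.

**Driven, interacting components.** Let $S$ be a Markov chain on a product space whose transition density $q$ satisfies
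$$\log\frac{q(s,s')}{q(s',s)}=E(s)-E(s')+\sum_iw_i(s_i,s_i').$$
This is local detailed balance (Maes, 2021), with an arbitrary interaction energy $E$ and a separate antisymmetric drive $w_i$ on each component. After merging values, it gives an additive solution. Independent Markov sources are the case $E=0$.

**A hidden recurrent network.** Let $S^{t+1}=LS^t+W\alpha(S^t)+\xi^t$ with independent noise $\xi^t\sim N(0,\Gamma)$. Here $L$ is arbitrary, $W$ and $\Gamma$ are invertible, and $\alpha$ applies an unknown locally Lipschitz, non-affine function $\alpha_i$ to each coordinate. Expanding the Gaussian density gives (2) with $g_i=(s_i,\alpha_i(s_i))$. In the coordinate order $(s,\alpha(s))$,
$$J=\begin{pmatrix}L^\top\Gamma^{-1}-\Gamma^{-1}L&-\Gamma^{-1}W\\ W^\top\Gamma^{-1}&0\end{pmatrix},$$
which is invertible.

In either example, multiplying $p$ by a positive continuous symmetric function and renormalizing leaves the solutions unchanged.

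### 3.2 Identifiability

**Theorem 1 (unique factorization).** *Let $\mathcal X$ be compact and let $p$ be positive and continuous. There is an additive solution $g^*$, with continuous prime blocks, such that every additive solution is a grouping of $g^*$. Every additive solution with prime blocks equals $g^*$ up to a permutation and a bijection of each block.*

The solution $g^*$ has no blocks when the arrow is just a clock term. Otherwise it may have one, finitely many or countably many.

On noncompact spaces, uniqueness can fail. To say when, define the *shape* of a bilinear block to be $\mathcal S_i$. The shape of an additive block is the set of functions $\{h_i(s,\cdot):s\in\mathcal S_i\}$, each normalized by a constant to vanish at a fixed base point. We give it the topology of pointwise convergence.

- A *shift* is a nonzero translation that maps the shape onto itself.
- A block has a *linear direction* if all nonzero multiples of some nonzero vector are shifts.
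- A block has *finite rank* if its shape spans a finite-dimensional space.
- A block is a *curve* if its shape is the image of an interval under a map with locally Lipschitz coordinates, and does not lie in a line. For additive blocks the last condition is automatic.

For instance, a rotating Gaussian autoregression in the plane has $h_i(s,s')\propto s_1s_2'-s_2s_1'$. Its shape is a plane, so it has linear directions.

Call a solution *identifiable* if every solution of the same type is a grouping of it.

**Theorem 2 (the obstruction).** *Let $p$ be positive and continuous, and let $g$ be a solution with $2\le k<\infty$ blocks.*

*(a) Suppose the blocks are prime. An additive $g$ is identifiable if at most one block has a shift. A bilinear $g$ is identifiable if no block has a shift.*

*(b) Suppose the blocks are prime, have finite rank, and have path-connected shapes. An additive $g$ is identifiable if and only if at most one block has a linear direction. A bilinear $g$ is identifiable if and only if no block has one.*

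*(c) If every block is a curve, then the blocks are prime and $g$ is identifiable. Finite rank is not required in the additive case.*

*Proof (sketch of Theorems 1 and 2).* Summing the arrow around triangles removes the clock and maps $\mathcal X$ onto a subset $K$ of a function space. This set depends only on $p$. Every block of every solution acts on it by a linear projection. Exchanging blocks between two observations shows that two such projections commute unless they produce a shift. Compact sets have no shifts, so the projections then form a Boolean algebra, whose atoms are the primes. Conversely, linear directions give a shear that mixes two sources. Full proofs are in Appendices A.1–A.3. ∎

Part (c) identifies every unit of the recurrent network in Section 3.1. It also identifies driven components on intervals or circles, up to the merging of values, whenever each $w_i$ is locally Lipschitz and is not a difference of potentials. This holds for every energy $E$.

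When (b) fails, the two solutions describe the same pair distribution. No other objective can tell them apart from consecutive pairs within model (3).

### 3.3 Finite-sample bound

We now drop continuity and allow any measurable observation space. Let $\mu$ be a distribution that we can sample independently, such as the marginal law of one window. Let $p$ be the pair density relative to $\mu\otimes\mu$. A single parameter $\Lambda\ge2$ collects the size and conditioning constants. Matrix norms are operator norms.

**Assumption 1 (bounded bilinear arrow).** We have $a(x,x')=\phi(x)^\top J\phi(x')+v(x')-v(x)$, where $\phi=(\phi_1,\dots,\phi_k)$, $\phi_i\in\mathbb R^{r_i}$, and $J$ is skew-symmetric. Each of $r=\sum_ir_i$, $|\phi|$, $\|J\|$ and $\|J^{-1}\|$ is at most $\Lambda$. Under $\mu$, the vector $\phi$ has mean zero and covariance $\Sigma\succeq I/\Lambda$.

**Assumption 2 (overlap).** $p\ge\beta>0$.

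Let $\nu$, $\nu_i$ and $\nu_{-i}$ be the laws of $\phi$, $\phi_i$ and $(\phi_j)_{j\ne i}$ under $\mu$. Let $K_i$ be the support of $\nu_i$.

**Assumption 3 (quantitative product support).** For every $i$, $\nu\ge\Lambda^{-1}\nu_i\otimes\nu_{-i}$. Every ball of radius $t\in(0,1]$ centered in $K_i$ has $\nu_i$-mass at least $t^d/\Lambda$.

**Assumption 4 (quantitative primality).** For every $i$ and every idempotent $E\notin\{0,I\}$ on $\mathbb R^{r_i}$, some $z,z'\in K_i$ satisfy $\operatorname{dist}(z+E(z'-z),K_i)\ge1/\Lambda$.

The exponent $d$ is the intrinsic dimension of one source. It is $0$ for finitely many states, and $1$ for a Lipschitz curve with density bounded below. Assumption 3 resamples only one source at a time, so $\nu$ may be far from a product measure. By compactness, Assumption 4 holds for some $\Lambda$ exactly when every $K_i$ is prime in the bilinear sense.

**Algorithm.** Let $\mathcal H$ be a finite class of scores
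$$\psi(x)^\top\hat J\psi(x')+\hat v(x')-\hat v(x),$$
where $\psi:\mathcal X\to\mathbb R^r$, $|\psi|\le\Lambda$, and $\hat J$ is skew-symmetric with $\|\hat J\|\le\Lambda$. For example, $\mathcal H$ may be a net of a class of neural networks. The maps $\psi$ need have no block structure.

1. Minimize the empirical OCP risk over $\mathcal H$ on $m$ independent consecutive pairs. Call the result $(\psi,\hat J,\hat v)$.
2. Draw $m$ fresh pairs from $\mu\otimes\mu$, and write $(u,u')$ for their images under $\psi$. A matrix $Q$ *passes the swap test* if $\|Q\|\le\Lambda^{10}$ and
$$\hat{\mathbb E}f\big(u+Q(u'-u)\big)\le\Lambda\,\hat{\mathbb E}f(u)+\eta \tag{4}$$
for every $f(u)=(t-|Uu-c|)_+$ with $\|U\|\le1$, $c\in\mathbb R^r$ and $0\le t\le1$.
3. Return a longest list of passing nonzero idempotents $Q_j$ that sum to $I$. The learned blocks are $\hat g_j=Q_j\psi$.

The test asks whether moving part of one observation's representation into another's gives a plausible representation.

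**Theorem 3.** *For each $d\ge0$ there are constants $C_1,C_2$ with the following property. Suppose Assumptions 1–4 hold, $\epsilon,\delta\in(0,\frac12]$, and $\mathcal H$ contains a score uniformly within $1/m$ of $a$. Set $\eta=\Lambda^{-C_1}\epsilon^{2d+1}$, and let*
$$m\ge\frac{\Lambda^{C_2}}{\beta\,\epsilon^{4d+2}}\log\frac{|\mathcal H|}{\epsilon\delta}.$$
*Then, with probability at least $1-\delta$, the algorithm returns exactly $k$ blocks. After reordering them, there are invertible affine maps $L_i:\operatorname{range}Q_i\to\mathbb R^{r_i}$ with*
$$\sum_i\mathbb E_\mu\big|L_i(\hat g_i)-\phi_i\big|^2\le\epsilon^2.$$
*In the coordinates $(L_i\hat g_i)_i$, the matrix of the learned head is within $\epsilon$ of $J$.*

*Proof (sketch).* A Hellinger bound and a sum around triangles show that $\psi$ is nearly an affine image of $\phi$. If $Q$ leaks other sources into source $i$, swapping two observations near the same extreme point of $K_i$ pushes that source out of its support. This event requires closeness in only one source, so its probability is not exponentially small in $k$. See Appendix A.4. ∎

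For the downstream task, let $\mathcal F$ be a class of binary classifiers on $\mathbb R^D$ that is closed under affine maps of the input. Suppose any $k_0$ sources together have at most $D$ coordinates, and pad with zeros when needed. Define
$$R_\rho=\inf_{f\in\mathcal F,\ |T|=k_0}\mathbb P\big[f(z)\ne Y\text{ for some }z\text{ with }|z-\phi_T(X)|\le\rho\big],$$
where $X\sim\mu$ and $Y$ now denotes the downstream label.

**Corollary 1.** *In the setting of Theorem 3, minimize the empirical error on $n$ fresh labeled points over $f\in\mathcal F$ and sets of $k_0$ learned blocks. With probability at least $1-2\delta$, the resulting error is at most*
$$\inf_{\rho>0}\Big(R_\rho+\frac{\epsilon^2}{\rho^2}\Big)+O\left(\sqrt{\frac{\operatorname{VC}(\mathcal F)+k_0\log k+\log(1/\delta)}{n}}\right).$$

**The cost of temporal leakage.** Agrawal et al. warn that dates and other nonstationarities give OCP a shortcut. In our model such a shortcut is a clock. Provided $\mathcal H$ can represent it, it enters Theorem 3 only through $\beta$. This cost cannot be avoided.

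**Proposition 1.** *For every $\beta\le e^{-2}$, there are two models with different sources that satisfy Assumptions 1–4 with the same $\mu$, with $d=0$, and with an absolute constant $\Lambda$. Given at most $1/(110\beta)$ consecutive pairs, every algorithm fails on one of them, with probability at least $1/4$, to recover the sources to a fixed absolute accuracy in the sense of Theorem 3.*

**PCL versus OCP.** When its negatives are independent windows, the optimal PCL score is $\log p(x,x')$ minus a function of $x$ and a function of $x'$. It therefore contains the arbitrary term $\log c$ from (3). An additive PCL head needs the whole temporal dependence to separate across sources, including its symmetric part. An additive OCP head needs only the antisymmetric part to separate. In exchange, PCL can recover reversible sources, which OCP cannot see.

## 4 Related work

**Order pre-training.** Agrawal et al. (2022) analyze feature selectors under the 0–1 loss. Classifiers and related estimators of the arrow are used to measure entropy production (Kim et al., 2020; Seif et al., 2021). Ji et al. (2025) learn low-dimensional representations with a forward-versus-reverse classifier. We claim no novelty for the objective or for the bilinear head. Sums of the arrow around cycles are Schnakenberg's (1976) affinities.

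**Identifiable representations of time series.** Hyvärinen and Morioka (2017), Hälvä et al. (2021), and Schell and Oberhauser (2023) treat independent sources. Results for dependent sources use interventions (Lippe et al., 2023), grouped observations (Morioka and Hyvärinen, 2024), sparsity (Li et al., 2025), or observed nonstationarity with conditions on the dependence graph (Yamada et al., 2026).

The closest result is that of Khemakhem et al. (2020). They allow an arbitrary base measure, and their method covers a smooth, nuisance-free version of our recurrent network. Applied to time series, their theorem needs all dependence on the past to pass through finitely many statistics of single sources. It also needs twice-differentiable mixing. Model (3) allows arbitrary symmetric dependence on the past, and Theorems 1 and 2(a,c) allow infinite rank. To our knowledge, the canonical factorization and the exact criterion are new.

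**Product structure.** Product support is used as a separation principle by Cruces (2010), Ahuja et al. (2023), and Wang and Jordan (2024). Wiedemer et al. (2024) recombine latent slots across examples. Identification up to a linear map follows the approach of Roeder et al. (2021) and Khemakhem et al. (2020). Theorem 1 is related to the unique direct-sum decomposition of convex bodies (Gruber, 1970), and its proof borrows from Cunningham's (1960) Boolean algebra of norm-additive projections.

## 5 Limitations and Conclusion

Temporal order can identify coupled sources without independence, sparsity or interventions. The sources must instead be functions of one observation, and every combination of their values must be possible. Equations (1) and (2) must hold at the sampling lag, and they need not survive subsampling.

Positivity excludes features that can never reverse, so our results do not contain those of Agrawal et al. In their model, the number of active features is a clock that already attains the optimal ordering error.

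Theorem 3 assumes that $r$, $\Lambda$ and $d$ are known, and we give no efficient implementation of its searches. The overlap $\beta$ can be exponentially small in $k$ when many sources are strongly driven or persistent. Whether longer windows can relax this requirement remains open. We report no experiments.

## A Theory details

We use two classical facts.

- A path-connected additive subgroup of $\mathbb R^n$ is a linear subspace (Yamabe, 1950).
- In a finite measure algebra, an element containing no atom splits into two parts of equal measure (Fremlin, 2002, §331).

### A.1 Solutions as linear projections

Fix $o\in\mathcal X$ and define
$$\omega(x,y)=a(o,x)+a(x,y)+a(y,o),\qquad \Phi(x)=\omega(x,\cdot),$$
$$K=\Phi(\mathcal X),\qquad V=\operatorname{span}K.$$
The function $\omega$ is antisymmetric and differs from $a$ by a clock term. Also $0=\Phi(o)\in K$, and every element of $V$ vanishes at $o$.

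Extend $\Omega(\Phi(x),\Phi(y))=\omega(x,y)$ bilinearly to $V$. This is well defined: for $u=\sum_n b_n\Phi(x_n)$ and $u'=\sum_l b'_l\Phi(y_l)$, the value equals both $\sum_l b'_lu(y_l)$ and $-\sum_n b_nu'(x_n)$. The form $\Omega$ is skew-symmetric. It is nondegenerate because $\Omega(u,\Phi(y))=u(y)$.

A *swap* is a linear idempotent $Q$ on $V$ such that $Qu+(I-Q)u'\in K$ for all $u,u'\in K$. Then $I-Q$ is a swap, and $QK\subseteq K$. A *factor* is a swap that is self-adjoint for $\Omega$.

**Lemma A.1.** *Every solution gives nonzero swaps $P_i$, continuous for pointwise convergence, such that:*

1. *$P_iP_j=0$ for $i\ne j$, and $\sum_iP_iu=u$ pointwise for $u\in V$;*
2. *$P_i\Phi(x)$ and $g_i(x)$ determine each other;*
3. *$K_i:=P_iK$ is an affine copy of the shape of block $i$.*

*For an additive solution the $P_i$ are factors.*

*Proof.* In the additive case, put $o_i=g_i(o)$ and
$$\omega_i(s,s')=h_i(o_i,s)+h_i(s,s')+h_i(s',o_i).$$
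Then $\omega(x,y)=\sum_i\omega_i(g_i(x),g_i(y))$, and $\omega_i$ vanishes if either argument is $o_i$.

By surjectivity, for each $y$ there is a point $y^{[i]}$ that agrees with $y$ in block $i$ and with $o$ in the other blocks. Define $(P_iu)(y)=u(y^{[i]})$. This map is linear and pointwise continuous, and
$$P_i\Phi(x)=\omega_i(g_i(x),g_i(\cdot))=\Phi(x^{[i]}).$$
This gives statements 1 and 3. Statement 2, and hence $P_i\ne0$, follows because equivalent values were merged.

Next, $P_i\Phi(x)+(I-P_i)\Phi(x')=\Phi(x'')$, where $x''$ takes block $i$ from $x$ and the others from $x'$. So $P_i$ is a swap. Antisymmetry of $\omega_i$ gives
$$\Omega(P_i\Phi(x),\Phi(y))=\omega_i(g_i(x),g_i(y))=\Omega(\Phi(x),P_i\Phi(y)).$$

In the bilinear case, $\omega(x,y)=(g(x)-g(o))^\top J(g(y)-g(o))$. The set $g(\mathcal X)$ affinely spans $\mathbb R^r$ and $J$ is invertible. Hence $w\mapsto w^\top J(g(\cdot)-g(o))$ is an isomorphism from $\mathbb R^r$ onto $V$. It maps $\prod_i(\mathcal S_i-g_i(o))$ onto $K$. Take the $P_i$ to be the images of the coordinate projections. ∎

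**Lemma A.2.** *Let $P,P',Q$ be swaps with $PP'=0$. For every $x\in P'K$, the vector $PQx$ is zero or a shift of $PK$.*

*Proof.* Let $z\in PK$. Both $z$ and $z+x=Pz+(I-P)x$ lie in $K$. Swapping these two points with $Q$, in both orders, gives $z+Qx\in K$ and $z+x-Qx\in K$. Applying $P$ gives $z\pm PQx\in PK$. ∎

### A.2 Proof of Theorem 1

Give $V\subseteq C(\mathcal X)$ the norm $\|u\|=\max u-\min u$. It is equivalent to the supremum norm because $u(o)=0$. Since $\omega$ is uniformly continuous, $\Phi$ is continuous and $K$ is compact.

**Factors form a Boolean algebra.** Bounded sets have no shifts. For factors $P$ and $Q$, Lemma A.2 therefore gives $PQ(I-P)=0=(I-P)QP$, so $PQ=QP$. The product is a self-adjoint idempotent. It is a swap because
$$PQu+(I-PQ)u'=P\big(Qu+(I-Q)u'\big)+(I-P)u'.$$
Thus the factors form a Boolean algebra $\mathcal B$.

**The norm is additive.** Let $Q\in\mathcal B$. Since $K=QK+(I-Q)K$, the values of a function $u\in V$ are exactly the numbers $\Omega(Qu,z)+\Omega((I-Q)u,z')$ with $z,z'\in K$. Hence
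$$\|u\|=\|Qu\|+\|(I-Q)u\|. \tag{5}$$
So factors are contractions, and $\|Qu-Q'u\|=\|(Q\triangle Q')u\|$.

Choose a dense sequence $(u_j)$ in $K$ and put $\lambda(Q)=\sum_j2^{-j}\|Qu_j\|$. This is finite, finitely additive, and positive for $Q\ne0$.

**Decreasing limits exist.** Let $Q_n$ decrease in $\mathcal B$. For $n\le l$ and $u\in K$, equation (5) gives $\|Q_nu-Q_lu\|=\|Q_nu\|-\|Q_lu\|$. So $Q_nu$ is Cauchy and converges in $K$. By linearity, $Qu=\lim_nQ_nu$ defines an operator on $V$.

Continuity of $Q_n$ gives $Q_nQ=Q$, so $Q$ is idempotent. It is a swap because $K$ is closed. It is self-adjoint because $\Omega(\cdot,u')$ is a finite combination of evaluations. Any factor $R$ below all the $Q_n$ satisfies $QR=R$. Therefore $Q=\inf_nQ_n$, and $\lambda(Q_n)\to\lambda(Q)$ by dominated convergence. So $(\mathcal B,\lambda)$ is a finite measure algebra.

**The algebra is atomic.** It has at most countably many atoms $P_i$. The element $R=\inf_n(I-P_1-\dots-P_n)$ contains no atom. If $R\ne0$, repeated halving gives factors $Q_n\le R$ with $\lambda(Q_n\triangle Q_l)=\lambda(R)/2$ for all $n\ne l$. But
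$$\lambda(Q_n\triangle Q_l)=\sum_j2^{-j}\|Q_nu_j-Q_lu_j\|$$
is a distance between points of the compact metric space $K^{\mathbb N}$. A compact space has no infinite uniformly separated subset. Thus $R=0$, and $\sum_iP_iu=u$ in norm.

**The canonical solution.** Set $g_i^*=P_i\Phi$, with value set $P_iK$ and head $\Omega$. Given $z_i\in P_iK$, the partial sums $z_1+\dots+z_n$ lie in $K$. Any limit point $u$ satisfies $P_iu=z_i$ for every $i$, so $g^*$ is onto. Self-adjointness gives
$$\omega(x,y)=\sum_i\Omega(g_i^*(x),g_i^*(y)),$$
which is (1). No values need merging. Indeed, if $z,\tilde z\in P_iK$ and $\Omega(z-\tilde z,\cdot)$ is constant on $P_iK$, then it vanishes there. It then vanishes on $K$, so $z=\tilde z$.

**Uniqueness.** Let $Q_j$ be the factors of another additive solution. Each atom lies below at most one $Q_j$. It lies below at least one, since otherwise $P_iu=\sum_jQ_jP_iu=0$ for all $u$. So the sets $T_j=\{i:P_i\le Q_j\}$ form a partition, and $Q_ju=\sum_{i\in T_j}P_iu$. By Lemma A.1, the solution is a grouping of $g^*$.

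If $|T_j|\ge2$, block $j$ splits along these atoms and is not prime. Finally, splitting a block of $g^*$ would give a solution that is not a grouping of $g^*$. Hence the blocks of $g^*$ are prime. ∎

### A.3 Proof of Theorem 2

Let $P_i$ be the swaps of $g$, and put $V_i=P_iV$. Let $Q$ be a swap of a competing solution of the same type. Call block $i$ *rigid* if $P_iQP_j=0$ for all $j\ne i$ and all such $Q$.

**Rigidity gives identifiability.** In the additive case, suppose all blocks except block $i$ are rigid. Then $P_jQP_i=0$ for $j\ne i$. Taking $\Omega$-adjoints shows that block $i$ is rigid too.

Now suppose, for either type, that all blocks are rigid and prime. Then $Q$ commutes with every $P_i$. Its restriction $M$ to $V_i$ is idempotent, and $K_i=MK_i+(I-M)K_i$. In the additive case this splitting is $\Omega$-orthogonal. Primality therefore forces $M\in\{0,I\}$. So each competing swap is a sum of some of the $P_i$, and the competing solution is a grouping.

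**Part (a).** By Lemma A.2, a block without shifts is rigid.

**Part (b), sufficiency.** If block $i$ is not rigid, some set $P_iQK_j$ with $j\ne i$ is different from $\{0\}$. It is path-connected, contains $0$, and otherwise consists of shifts. The group it generates is path-connected, so it is a nonzero subspace of $V_i$. Thus block $i$ has a linear direction.

**Part (b), necessity.** In the additive case, let $w_1\in V_1$ and $w_2\in V_2$ be linear directions, and set
$$Nu=\Omega(u,w_2)w_1+\Omega(u,w_1)w_2.$$
Since $\Omega(w_1,w_2)=0$, we have $N^2=0$ and $\Omega(Nu,Nu')=0$. Expanding gives $\Omega(Nu,u')+\Omega(u,Nu')=0$. Thus $T=I+N$ preserves $\Omega$.

Both $T$ and $T^{-1}=I-N$ move points along $w_1$ and $w_2$, so $TK=K$. Hence $\tilde g_i=P_iT\Phi$, with heads $\Omega$, is an additive solution with $k$ blocks. Its first block is
$$\tilde g_1=P_1\Phi+\Omega(P_2\Phi,w_2)\,w_1.$$
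By nondegeneracy, this depends on both $g_1$ and $g_2$. So $\tilde g$ is not a grouping.

In the bilinear case, let $w_1\in V_1$ be a linear direction and let $\ell$ be a nonzero functional on $V_2$. Use $Nu=\ell(P_2u)w_1$ and the nondegenerate head $\Omega(T^{-1}\cdot,T^{-1}\cdot)$. The same argument applies.

**Part (c).** We have $\dim V_i\ge2$. For additive blocks this holds because $V_i\ne0$ carries a nondegenerate skew form. The image of $K_i$ under any two evaluations is a locally Lipschitz plane curve, so it has zero area. In the bilinear case, the same holds for any two linear functionals.

Suppose block $i$ is not prime. Refine it and apply Lemma A.1 to get $P_i=M+M'$. Choose evaluations of $Mu$ and of $M'u$ that are not identically zero. They are evaluations of $u$ in the additive case, and linear functionals in the bilinear case. Together they map $K_i$ onto a product of two nondegenerate intervals, which has positive area. This is a contradiction.

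Suppose block $i$ is not rigid, and take a nonzero $w\in P_iQK_j$ with $j\ne i$. Choose a surjection $L:V_i\to\mathbb R^2$, made of two evaluations, with $Lw\ne0$. By Lemma A.1, the set $LP_iQK_j$ is path-connected, so the group it generates contains a line. By Lemma A.2, $LK_i$ is invariant along this line. It is also connected, contains $0$, and spans $\mathbb R^2$. So it contains a strip, again a contradiction. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

Write $x\lesssim y$ if $x\le\Lambda^Cy$, where $C$ depends only on $d$, and not on $C_1$ or $C_2$. We choose $C_1$ large and then $C_2$ larger. Let $\sigma$ be the logistic function.

**Step 1: estimating the arrow.** We use the standard likelihood argument. For $h\in\mathcal H$, put
$$H^2(h)=\mathbb E_Z\Big[1-\sqrt{\sigma(a)\sigma(h)}-\sqrt{\sigma(-a)\sigma(-h)}\Big].$$
The product over the sample of $\sqrt{\sigma(Yh)/\sigma(Ya)}$ has mean $(1-H^2(h))^m$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every $h$ satisfies
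$$mH^2(h)\le\frac12\sum_{n=1}^m\log\frac{\sigma(Y_na(Z_n))}{\sigma(Y_nh(Z_n))}+\log\frac{2|\mathcal H|}{\delta}.$$
For the empirical minimizer $\hat h$, the sum is at most $1$. This holds because $\log\sigma$ is 1-Lipschitz and some score is within $1/m$ of $a$.

The two numbers $\ell_\pm=\log(\sigma(\pm h)/\sigma(\pm a))$ differ by $h-a$. One of them therefore satisfies
$$|1-e^{\ell_\pm/2}|\ge1-e^{-|h-a|/4}\ge\tfrac15\min(1,|h-a|).$$
The integrand in $H^2$ equals $\frac12\sum_\pm\sigma(\pm a)(1-e^{\ell_\pm/2})^2$. The density of $Z$ times $\sigma(\pm a)$ is $p(x,x')/2$ or $p(x',x)/2$, and both are at least $\beta/2$. Hence
$$\mathbb E_{\mu\otimes\mu}\min(1,|\hat h-a|^2)\le\frac{100H^2(\hat h)}{\beta}\lesssim\frac{\log(|\mathcal H|/\delta)}{\beta m}. \tag{6}$$

**Step 2: removing the clock.** Let $\Delta(x,y,z)$ be the sum of $\hat h-a$ over $(x,y)$, $(y,z)$ and $(z,x)$. The clocks cancel, so $|\Delta|\le6\Lambda^3$ and $|\Delta|\le6\Lambda^3\min(1,|\Delta|)$. The function $\min(1,|\cdot|)$ is subadditive, so (6) bounds $\mathbb E_{\mu^{\otimes3}}\Delta^2$.

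Let $b=\mathbb E_\mu\psi$ and $\bar\psi=\psi-b$. Averaging $\Delta$ over $z\sim\mu$ gives
$$e(x,y)=\bar\psi(x)^\top\hat J\bar\psi(y)-\phi(x)^\top J\phi(y).$$
By Jensen's inequality,
$$\zeta^2:=\mathbb Ee^2\lesssim\frac{\log(|\mathcal H|/\delta)}{\beta m}.$$

**Step 3: affine recovery.** Multiply $e(x,y)$ by $\phi(y)$ and average over $y$. With $B=(\Sigma J^\top)^{-1}\mathbb E[\phi\bar\psi^\top]\hat J^\top$, this gives
$$\|B\bar\psi-\phi\|_{L^2}\le\Lambda^3\zeta,\qquad\|B\|\le2\Lambda^5.$$
For every unit vector $w$,
$$\Lambda^{-1/2}\le\|w^\top\phi\|_{L^2}\le2\Lambda|B^\top w|+\Lambda^3\zeta.$$
For large $C_2$, it follows that $A=B^{-1}$ exists and $\|A\|\le4\Lambda^{3/2}$. Therefore
$$\|\psi-A\phi-b\|_{L^2}\lesssim\zeta,\qquad\|A\|\,\|A^{-1}\|\le\Lambda^{10}. \tag{7}$$
Substituting (7) into $e$ and using $\Sigma\succeq I/\Lambda$ also gives $\|A^\top\hat JA-J\|\lesssim\zeta$.

**Step 4: the population swap test.** Let $z,z'$ be independent with law $\nu$. For $\|Q\|\le\Lambda^{10}$, write
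$$M=A^{-1}QA,\qquad y=z+M(z'-z).$$
The tests in (4) take values in $[0,1]$ and are 1-Lipschitz. They vanish on all possible swapped points unless $|c|\lesssim1$. So $(Q,U,c,t)$ ranges over a set of dimension $O(r^2)$ and radius $\lesssim1$, on which the test value has Lipschitz constant $\lesssim1$.

Apply Hoeffding's inequality on a net of mesh $1/m$, and then use (7). With probability at least $1-\delta/2$, uniformly in $Q$ and $f$,
$$\big|\hat{\mathbb E}f(u+Q(u'-u))-\mathbb Ef(Ay+b)\big|\le\tau,\qquad\tau\lesssim\zeta+\sqrt{\frac{\log(m/\delta)}m}.$$
This includes $Q=0$. For large $C_2$ we have $(\Lambda+1)\tau\le\eta$ and $\zeta\le\eta$.

Let $P_i$ now denote the coordinate projection onto source $i$. When $M=P_i$, the law of $y$ is $\nu_i\otimes\nu_{-i}\le\Lambda\nu$. Hence every $AP_iA^{-1}$ passes.

Conversely, let $Q$ pass. Suppose $F(z)=(t-|Uz-c|)_+$ vanishes on $\prod_iK_i$, with $\|U\|\le1$ and $t\lesssim1$. Then $F(A^{-1}(\cdot-b))$ is a test function $f$ times a factor $\lesssim1$. Inequality (4) gives $\mathbb Ef(Ay+b)\le(\Lambda+1)\tau+\eta\le2\eta$. So
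$$\mathbb EF(y)\lesssim\eta. \tag{8}$$

**Step 5: a passing matrix is nearly block diagonal.** Fix $i$. Let $M_{i,-i}$ be block row $i$ of $M$ without its diagonal block, and suppose $\theta_i=\|M_{i,-i}\|>0$. Choose a unit vector $w$ with $|M_{i,-i}^\top w|=\theta_i$. Then
$$w^\top y_i=w^\top z_i+w^\top M_{ii}(z_i'-z_i)+G,\qquad G=w^\top M_{i,-i}(z'_{-i}-z_{-i}).$$
The variable $G$ is symmetric, with $\mathbb EG^2\ge2\theta_i^2/\Lambda$ and $|G|\le2\Lambda\theta_i$. Consequently
$$\mathbb P\big[G\ge\theta_i/\sqrt\Lambda\big]\ge\frac1{8\Lambda^3}.$$

Let $z^*$ maximize $w^\top z$ over $K_i$, and set
$$t=\frac{\theta_i}{2\sqrt\Lambda\,(1+2\|M\|)}\le1.$$
Consider the event that $G\ge\theta_i/\sqrt\Lambda$ and both $z_i$ and $z_i'$ are within $t$ of $z^*$. On this event, $w^\top(y_i-z^*)\ge\theta_i/(2\sqrt\Lambda)$. Assumption 3, applied to both $z$ and $z'$, shows that its probability is at least $\Lambda^{-2}(t^d/\Lambda)^2/(8\Lambda^3)$. Thus
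$$\theta_i^{2d+1}\lesssim\mathbb E\big(w^\top(y_i-z^*)\big)_+.$$

Let $t_0\lesssim1$ be an upper bound on $|w^\top(y_i-z^*)|$. On the range of $y$, the integrand equals $(t_0-|w^\top(y_i-z^*)-t_0|)_+$, which vanishes on $\prod_jK_j$. So (8) gives $\theta_i^{2d+1}\lesssim\eta$.

Put $\theta=\eta^{1/(2d+1)}=\Lambda^{-C_1/(2d+1)}\epsilon$. Since $k\le\Lambda$, the off-diagonal part of $M$ has norm $\lesssim\theta$.

**Step 6: a passing idempotent does not split a source.** Suppose also that $M^2=M$. By Step 5, $\|M_{ii}^2-M_{ii}\|\lesssim\theta$. With $R=2M_{ii}-I$, this says $\|R^2-I\|\lesssim\theta$. For large $C_1$, the binomial series defines $(R^2)^{-1/2}$, which commutes with $R$. Then
$$E=\tfrac12\big(I+R(R^2)^{-1/2}\big)$$
is idempotent, and $\|E-M_{ii}\|\lesssim\theta$.

Suppose $E\notin\{0,I\}$. Assumption 4 gives $s,s'\in K_i$ such that $y^*=s+E(s'-s)$ is at distance at least $1/\Lambda$ from $K_i$. If $z_i$ and $z_i'$ are within $t$ of $s$ and $s'$, then $|y_i-y^*|\lesssim t+\theta$. Choose $t\le1$ with $1/t\lesssim1$ so that this distance is at most $1/(2\Lambda)$ for all large $C_1$.

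The function $F(y)=(1/\Lambda-|y_i-y^*|)_+$ vanishes on $\prod_jK_j$, yet $\mathbb EF(y)\ge t^{2d}/(2\Lambda^3)$. This contradicts (8) for large $C_1$. So for every passing idempotent, $M$ is within $\lesssim\theta$ of $\sum_{i\in T}P_i$ for some set $T$.

**Step 7: counting blocks.** Let $Q_1,\dots,Q_l$ be the output, with matrices $M_j$ and sets $T_j$. Taking traces shows $l\le r$. A nonzero idempotent has norm at least $1$, so no $T_j$ is empty.

The integer diagonal matrix $\sum_j\sum_{i\in T_j}P_i$ is at distance less than $1$ from $\sum_jM_j=I$. So the $T_j$ partition the sources, and $l\le k$. The true list passes by Step 4, so $l=k$. After reordering, $\|M_i-P_i\|\lesssim\theta$.

Define $L_i(u)=P_iA^{-1}(u-Q_ib)$ on the range of $Q_i$. Since $\|M_i-P_i\|<1$, each of these two idempotents is injective on the range of the other. So $L_i$ is invertible. By (7),
$$\|L_i(\hat g_i)-\phi_i\|_{L^2}\lesssim\theta+\zeta.$$
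The joint change of coordinates has linear part $NA^{-1}$, where $N=\sum_iP_iM_i$ and $\|N-I\|\lesssim\theta$. The head matrix becomes $N^{-\top}A^\top\hat JAN^{-1}$, which is within $\lesssim\theta+\zeta$ of $J$. Since $\zeta\le\eta\le\theta$, taking $C_1$ large proves Theorem 3. ∎

*Proof of Corollary 1.* Condition on the conclusion of Theorem 3. For any $T$, Markov's inequality gives $\mathbb P[|L_T(\hat g_T)-\phi_T|>\rho]\le\epsilon^2/\rho^2$. Closure under affine maps puts $f\circ L_T$ in $\mathcal F$. So the class being searched has infimal risk at most $R_\rho+\epsilon^2/\rho^2$.

For fixed $T$, with probability at least $1-\delta'$, empirical and true errors differ uniformly over $\mathcal F$ by $O(\sqrt{(\operatorname{VC}(\mathcal F)+\log(1/\delta'))/n})$ (Shalev-Shwartz and Ben-David, 2014, Theorem 6.8). Take $\delta'=\delta k^{-k_0}$ and a union bound over $T$. ∎

### A.5 Proof of Proposition 1

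Let $\mu$ be uniform on $\mathbb Z_3^2$, and let $\kappa=\log(1/\beta)-2\ge0$. The first model has sources $(s_1,s_2)=(x_1,x_2)$. The second has sources $(x_1,\ x_2+\mathbf 1[x_1=0])$. In each model, set
$$a(x,x')=\sum_{i=1}^2\sin\frac{2\pi(s_i'-s_i)}3+\kappa\big(\mathbf 1[x_1'=0]-\mathbf 1[x_1=0]\big),\qquad p=2\sigma(a).$$
Then $p$ is a density with arrow $a$, and $p\ge2\sigma(-\kappa-2)\ge\beta$. The features $\phi_i=(\cos\frac{2\pi s_i}3,\sin\frac{2\pi s_i}3)$ are independent under $\mu$ and uniform on the vertices of a triangle. A three-point set is prime. So Assumptions 1–4 hold with $d=0$ and an absolute constant $\Lambda$.

The two densities agree whenever $\mathbf 1[x_1=0]=\mathbf 1[x_1'=0]$. Elsewhere they differ by at most $2\sigma(2-\kappa)\le2e^4\beta$. For $m\le1/(110\beta)$, the laws of $m$ pairs are therefore within total variation distance $me^4\beta<1/2$. Draws from $\mu$ carry no information about the model. So every test errs with probability at least $1/4$ in one of the two models.

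It remains to show that no output is $\epsilon$-accurate for both models when $\epsilon$ is a small absolute constant. If one were, some learned block would approximate, under two invertible affine maps, both the feature of $x_2$ and a source feature of the second model. Both images would have covariance close to $I/2$, so the affine map between them would have bounded linear part. That source feature would then be within $O(\epsilon)$ of a function of $x_2$ in $L^2(\mu)$. But both source features of the second model have positive conditional variance given $x_2$. Recovering the sources therefore yields a test between the models, and the claim follows. ∎
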